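\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib,setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\overline{\tau}}

\begin{document}

\title{Testing Single Crossing and Monotone Likelihood Ratios\\ with Choice Frequencies Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Bayesian decision maker has a single crossing utility function and observes a signal with monotone likelihood ratios (MLR). The analyst sees how often each action is chosen, but not the state in which it is chosen. He knows the prior, and he knows that utility is single peaked, with given peaks and with gain-loss ratios inside given monotone bounds. With finitely many states and actions, we show that the frequencies are rationalizable if and only if they pass two explicit recursive tests or, equivalently, two linear programs are feasible. The result also characterizes the distributions of posterior quantiles that MLR signals can generate from a uniform prior. In particular, if people start from a uniform prior over their own rank and learn from an MLR signal, the average of their posterior median ranks is at most $4/7$, and this bound is attained. With unrestricted signals the bound is $3/4$.
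\end{abstract}

\onehalfspacing

The standard model of monotone choice under uncertainty combines two assumptions. The utility function of the decision maker (DM) has the \textit{single crossing property} (SCP), and her signal has \textit{monotone likelihood ratios} (MLR). Together they make optimal actions rise with the signal (\citealp{athey}). \cite{bhatt} asks what this model implies for an analyst who observes the distribution of actions in every state. His answer is that these distributions must themselves be MLR-ordered.

Such data require the analyst to match each choice with the state in which it was made, and often he cannot. He may know the distribution of orders and the distribution of demand, but not which order met which demand. A survey may ask drivers to rank their own skill without measuring anyone's skill; the prior is then known, because ranks are uniformly distributed. In these cases no likelihood ratio appears in the data. Can the MLR assumption still be refuted, and what exactly does it imply?

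The question is harder than its counterpart for unrestricted signals. There, for a known utility function, the optimal joint distributions of actions and states form a polytope, and one projects the polytope onto action frequencies. MLR is a system of quadratic inequalities whose solution set is not convex, so that method is unavailable.

We answer the question for finite problems in which utility is single peaked. The analyst knows the best action in each state. He also has bounds, monotone in the action, on how the gain from a step in the right direction compares with the loss from a step in the wrong one. The bounds may be wide, leaving cardinal utility largely unknown. They may also coincide, as they do under absolute loss and in the newsvendor problem.

Theorem \ref{thm:main} shows that two recursions exhaust the content of the model. The first runs through the actions from the bottom and checks that choices are not too high. The second runs from the top and checks that they are not too low. The information structures that make choices highest are quite different from those that make them lowest, and a mixture of MLR structures need not be MLR. The main step of the proof is to show that the two recursions can nevertheless be checked separately.

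When the DM reports a quantile of her posterior, the theorem characterizes the distributions of posterior quantiles under MLR (Theorem \ref{thm:quantile}). This yields a simple test for overconfidence. Suppose that each member of a population reports the median of her belief about her own rank. With unrestricted signals, a Bayesian population can place itself on average at the 75th percentile. With MLR signals the largest possible average is exactly $4/7$, just above the 57th percentile (Theorem \ref{thm:bound}).

\textbf{Related literature.} \cite{caplin} characterize Bayesian choice when state-conditional data are available, and \cite{bhatt} adds single crossing and MLR to their setting. \cite{lazzati} test single crossing using variation in observed covariates and feasible sets. \cite{rehbeck} and \cite{doval} study unconditional choice frequencies, as we do, but they leave the information structure unrestricted.

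The closest work concerns posterior quantiles. \cite{benoit} characterize the self-rankings that a Bayesian population can produce. They also consider a monotonicity restriction on signals, for which they obtain necessary linear inequalities and a partial converse. The accounting in our necessity proof is in the spirit of those inequalities. \cite{yang} characterize all distributions of posterior quantiles under unrestricted signals, and \cite{kolotilin} implement them with a single experiment. We know of no earlier necessary and sufficient condition that covers all distributions under MLR.

Section 1 presents the model and the main result, and Section 2 works through an example. Sections 3 and 4 prove necessity and sufficiency. Section 5 treats quantiles and overconfidence, and Section 6 discusses the scope of the results.

\section{The Model}

\subsection{Preliminaries}

The states are $\Theta=\{1,\dots,N\}$ and the actions are $A=\{1,\dots,M\}$, with $M,N\ge2$. The prior $\mu_0$ has full support. We identify a distribution on the real line with its distribution function, and write $F(a,b]=F(b)-F(a)$.

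\begin{definition}
Write $F\preceq F'$ if
\begin{equation}\label{eq:mlr}
F(a,b]\,F'(c,d]\ \ge\ F(c,d]\,F'(a,b]\qquad\text{for all } a<b\le c<d .
\end{equation}
An \emph{information structure} consists of a real random signal $S$ and a measurable family of posteriors $F_s$ such that $\mathbb E[F_S]$ is the prior. It is \emph{MLR-ordered} if $F_s\preceq F_{s'}$ whenever $s<s'$.
\end{definition}

With finitely many signals and states, Bayes' rule shows that this is the usual MLR condition. Taking $b=c$, with $a$ very small and $d$ very large, shows that $F\preceq F'$ implies $F\ge F'$ pointwise.

It is convenient to measure the state by its \emph{rank}. Divide $[0,1]$ into consecutive cells of lengths $\mu_0(1),\dots,\mu_0(N)$. A belief over states extends to a belief over ranks by spreading each state's probability uniformly over its cell. A belief over ranks gives a belief over states by taking the probabilities of the cells. Both operations preserve \eqref{eq:mlr}. From now on, beliefs are distributions on $[0,1]$ and the prior is uniform.

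A function $u:A\times\Theta\to\mathbb R$ satisfies the SCP if, for $a'>a$ and $\theta'>\theta$, the inequality $u(a',\theta)\ge(>)\,u(a,\theta)$ implies $u(a',\theta')\ge(>)\,u(a,\theta')$. Let
\[
\Delta_a(\theta)=u(a+1,\theta)-u(a,\theta),\qquad a=1,\dots,M-1 .
\]
The analyst is given cutoffs $1\le k_1\le\dots\le k_{M-1}\le N-1$ and bounds $0<\tl_a\le\tu_a<1$. Both $\tl_a$ and $\tu_a$ are nonincreasing in $a$; for instance, they may be constant.

\begin{definition}
The class $\mathcal U$ consists of the single crossing utility functions such that, for all $a<M$ and all $\theta\le k_a<\theta'$,
\begin{equation}\label{eq:class}
\Delta_a(\theta)<0<\Delta_a(\theta')
\qquad\text{and}\qquad
\tl_a\le\frac{\Delta_a(\theta')}{\Delta_a(\theta')-\Delta_a(\theta)}\le\tu_a .
\end{equation}
\end{definition}

The first condition says that utility is single peaked, with a known peak that rises from action $1$ to action $M$. The ratio in the second condition is the probability of $\theta$ that makes the DM indifferent between $a$ and $a+1$ when only $\theta$ and $\theta'$ are possible. Any utility function that meets the first condition meets the second for sufficiently wide constant bounds. At the other extreme, if $\tl_a=\tu_a=\tau$ for all $a$, the DM acts on a $\tau$-quantile of her posterior.

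\subsection{Data and rationalizability}

\begin{definition}
A \emph{dataset} is a distribution $\nu\in\Delta(A)$. It is \emph{rationalizable} if there are $u\in\mathcal U$, an MLR-ordered information structure, and a random action with distribution $\nu$ that almost surely maximizes expected utility under $F_S$.
\end{definition}

The DM may break ties in any way she likes.

Let $t_a=\mu_0(\theta\le k_a)$, and set $t_0=0$, $t_M=1$, $\tu_0=\tu_1$ and $\tl_M=\tl_{M-1}$. Let $a_1<\dots<a_K$ be the actions chosen with positive probability, and define
\begin{equation}\label{eq:list}
\nu_j=\nu(a_j),\qquad \ell_j=t_{a_j-1},\qquad r_j=t_{a_j},\qquad
\alpha_j=\tl_{a_j},\qquad \beta_j=\tu_{a_j-1}.
\end{equation}
Thus $\ell_j$ and $r_j$ are the endpoints of the range of ranks in which $a_j$ is best. These numbers form a list in the following sense.

\begin{definition}
A \emph{list} is a family $(\nu_j,\ell_j,r_j,\alpha_j,\beta_j)_{j=1}^K$ such that
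\begin{enumerate}
\item the $\nu_j$ are positive and sum to one;
\item $0\le\ell_j\le r_j\le1$, and both sequences are nondecreasing;
\item $0<\alpha_j\le\beta_j<1$, and both sequences are nonincreasing.
\end{enumerate}
Its \emph{reflection} is the list obtained by reversing the order of the entries and replacing each by $(\nu_j,1-r_j,1-\ell_j,1-\beta_j,1-\alpha_j)$.
\end{definition}

Write $C_j=\nu_1+\dots+\nu_j$, with $C_0=0$.

\begin{definition}
Start from $D_1(t)=t$ on $[0,1]$ and compute successively
\begin{equation}\label{eq:rec}
h_j=\min\left\{1,\frac{\beta_j\nu_j}{D_j(\ell_j)}\right\},
\qquad
D_{j+1}(t)=\max\big\{(1-h_j)D_j(t),\ t-C_j\big\},
\end{equation}
with $h_j=1$ if $D_j(\ell_j)=0$. A list passes the \emph{upward test} if $h_K=1$. It passes the \emph{downward test} if its reflection passes the upward test.
\end{definition}

The functions $D_j$ are needed only at $\ell_1,\dots,\ell_K$, so each test takes $O(K^2)$ arithmetic operations. We can now state the main result.

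\begin{theorem}\label{thm:main}
Fix the prior and the class $\mathcal U$. For a dataset $\nu$ with list \eqref{eq:list}, the following are equivalent.
\begin{enumerate}
\item The dataset is rationalizable.
\item The list passes the upward and downward tests.
\item There are positive numbers $z_1,\dots,z_K$ and $w_1,\dots,w_K$ such that, for every $j$,
\begin{align}
\sum_{i=1}^K\nu_i\min\left\{1,\frac{\beta_jz_j}{z_i}\right\}&\ \ge\ \ell_j, \tag{U}\label{eq:U}\\
\sum_{i=1}^K\nu_i\min\left\{1,\frac{(1-\alpha_j)w_j}{w_i}\right\}&\ \ge\ 1-r_j. \tag{D}\label{eq:D}
\end{align}
\end{enumerate}
When these conditions hold, there is a rationalization with one signal realization per chosen action and a utility function with (weakly) increasing differences.
\end{theorem}

In the variables $y_j=1/z_j$, condition \eqref{eq:U} reads $\ell_jy_j\le\sum_i\nu_i\min\{y_j,\beta_jy_i\}$. Introducing a variable for each minimum and normalizing $y_j\ge1$ turns it into a linear feasibility problem. The same is true of \eqref{eq:D}, and the two problems have no variable in common.

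\section{An Example}

There are four equally likely states and four actions, and $u(a,\theta)=-|a-\theta|$. The DM therefore reports a posterior median, so $k_a=a$ and $\tl_a=\tu_a=1/2$. Consider the datasets
\[
\nu=\left(x,\ 0,\ \tfrac12-x,\ \tfrac12\right),\qquad 0<x<\tfrac12 .
\]
The chosen actions are $1$, $3$ and $4$, with $(\ell_1,\ell_2,\ell_3)=(0,\frac12,\frac34)$. The upward test gives
\[
h_1=1,\qquad D_2(t)=\max\{0,t-x\},\qquad h_2=\tfrac12,\qquad
D_3(\tfrac34)=\max\left\{\tfrac12\left(\tfrac34-x\right),\tfrac14\right\}.
\]
It is passed when $D_3(\frac34)\le\frac14$. The downward test reduces to $x-\frac14\le x/2$, which always holds. Hence the dataset is rationalizable if and only if $x\ge1/4$.

\begin{table}[h]
\centering
\caption{Choice probabilities by state, for $x=1/4$ (left) and $x=1/6$ (right)}\label{tab:ex}
\medskip
\begin{tabular}{c|ccc}
 & $a=1$ & $a=3$ & $a=4$\\ \hline
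$\theta=1,2$ & $1/2$ & $1/4$ & $1/4$\\
$\theta=3$ & $0$ & $1/2$ & $1/2$\\
$\theta=4$ & $0$ & $0$ & $1$
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
 & $a=1$ & $a=3$ & $a=4$\\ \hline
$\theta=1,2$ & $1/3$ & $1/3$ & $1/3$\\
$\theta=3$ & $0$ & $2/3$ & $1/3$\\
$\theta=4$ & $0$ & $0$ & $1$
\end{tabular}
\end{table}

The left panel of Table \ref{tab:ex} is an MLR rationalization for $x=1/4$. The right panel generates the dataset with $x=1/6$. Its posteriors over states are
\[
\left(\tfrac12,\tfrac12,0,0\right),\qquad
\left(\tfrac14,\tfrac14,\tfrac12,0\right),\qquad
\left(\tfrac16,\tfrac16,\tfrac16,\tfrac12\right),
\]
so every choice is optimal. Its rows are ordered by first order stochastic dominance, and so are its posteriors. Yet no MLR-ordered structure generates the same frequencies. Thus frequencies alone can distinguish MLR from stochastic dominance.

\section{Proof of Necessity}

Call a list \emph{feasible} if there are beliefs $P_1\preceq\dots\preceq P_K$ such that
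\begin{equation}\label{eq:feas}
\sum_j\nu_jP_j(t)=t\ \text{ for } t\in[0,1],
\qquad P_j(\ell_j)\le\beta_j\ \text{ and }\ P_j(r_j)\ge\alpha_j\ \text{ for all } j.
\end{equation}
Here the ordering is required for every pair of indices. The first condition makes each $P_j$ continuous. Replacing the rank $t$ by $1-t$ therefore shows that the reflection of a feasible list is feasible.

We first show that tie-breaking and the number of signal realizations do not matter.

\begin{lemma}\label{lm:sort}
Fix a list and an MLR-ordered information structure. Suppose that a random index $J$ has $\Pr(J=j)=\nu_j$ and satisfies $F_S(\ell_J)\le\beta_J$ and $F_S(r_J)\ge\alpha_J$ almost surely. Then the list is feasible.
\end{lemma}

\begin{proof}
Define
\[
j^+(s)=\#\{j:F_s(\ell_j)\le\beta_j\},\qquad
j^-(s)=1+\#\{j:F_s(r_j)<\alpha_j\}.
\]
Both $F_s(\ell_j)-\beta_j$ and $F_s(r_j)-\alpha_j$ are nondecreasing in $j$ and nonincreasing in $s$. Hence $j^-$ and $j^+$ are nondecreasing, and an index $j$ satisfies the two inequalities at $s$ exactly when $j^-(s)\le j\le j^+(s)$.

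Let $\sigma$ be the quantile function of $S$. Then $j^\pm\circ\sigma$ agrees almost everywhere with the quantile function of $j^\pm(S)$. Since $j^-(S)\le J\le j^+(S)$, the three quantile functions are ordered in the same way. That is,
\[
j^-(\sigma(v))\le j\le j^+(\sigma(v))\qquad\text{for almost every } v\in(C_{j-1},C_j).
\]
The beliefs
\[
P_j=\frac1{\nu_j}\int_{C_{j-1}}^{C_j}F_{\sigma(v)}\,dv
\]
therefore satisfy \eqref{eq:feas}. They are MLR-ordered because \eqref{eq:mlr} is linear in each of the two distributions.
\end{proof}

\begin{lemma}\label{lm:opt}
The list of a rationalizable dataset is feasible.
\end{lemma}

\begin{proof}
Suppose that $a+1$ is weakly better than $a$ under the belief $F$. Let $g$ be the largest gain $\Delta_a(\theta')$ over $\theta'>k_a$, and let $c$ be the smallest loss $-\Delta_a(\theta)$ over $\theta\le k_a$. Then
\[
0\le\mathbb E_F[\Delta_a]\le(1-F(t_a))\,g-F(t_a)\,c .
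\]
By \eqref{eq:class}, $F(t_a)\le g/(g+c)\le\tu_a$. In the same way, if $a$ is weakly better than $a+1$, the smallest gain and the largest loss give $F(t_a)\ge\tl_a$.

So whenever $a_j$ is optimal under $F$, we have $F(\ell_j)\le\beta_j$ and $F(r_j)\ge\alpha_j$. For the extreme actions this also uses $F(0)=0$ and $F(1)=1$. Now apply Lemma \ref{lm:sort}.
\end{proof}

The next lemma explains the recursion. For $t\ge\ell_j$, the number $D_j(t)$ is a lower bound on the probability that the rank is at most $t$ and the action is at least $a_j$. Action $a_j$ can absorb at most $\beta_j\nu_j$ of probability below $\ell_j$, which is at most a share $h_j$ of what remains there. By MLR, it cannot absorb a larger share of what remains below any higher rank. The test asks whether the highest action can absorb all that is left.

\begin{lemma}\label{lm:nec}
Every feasible list passes both tests.
\end{lemma}

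\begin{proof}
By reflection it suffices to consider the upward test. Let $Q_j(t)=\sum_{i\ge j}\nu_iP_i(t)$. We show by induction that
\begin{equation}\label{eq:ind}
Q_j(t)\ge D_j(t)\qquad\text{for all } t\in[\ell_j,1].
\end{equation}
For $j=1$ both sides equal $t$. Suppose \eqref{eq:ind} holds for some $j<K$, and take $t\ge\ell_{j+1}\ge\ell_j$. First,
\[
Q_{j+1}(t)=t-\sum_{i\le j}\nu_iP_i(t)\ge t-C_j .
\]
It remains to show that $Q_{j+1}(t)\ge(1-h_j)D_j(t)$. This is immediate if $h_j=1$, so let $h_j<1$. Then
\[
Q_j(\ell_j)\ge D_j(\ell_j)=\beta_j\nu_j/h_j>0 .
\]
Applying \eqref{eq:mlr} to the intervals $(-1,\ell_j]$ and $(\ell_j,t]$ gives $P_j(t)P_i(\ell_j)\le P_j(\ell_j)P_i(t)$ for all $i\ge j$. Multiplying by $\nu_i$ and summing,
\[
P_j(t)\,Q_j(\ell_j)\le P_j(\ell_j)\,Q_j(t)\le\beta_jQ_j(t).
\]
The last two displays imply $\nu_jP_j(t)\le h_jQ_j(t)$. Hence
\[
Q_{j+1}(t)\ge(1-h_j)Q_j(t)\ge(1-h_j)D_j(t),
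\]
which completes the induction. Finally, $D_K(\ell_K)\le Q_K(\ell_K)=\nu_KP_K(\ell_K)\le\beta_K\nu_K$, so $h_K=1$.
\end{proof}

\section{Proof of Sufficiency}

We first turn each recursion into a solution of the corresponding system of inequalities. We then combine the two solutions into a single information structure, and finally choose the utility function.

\subsection{Solving the inequalities}

\begin{lemma}\label{lm:weights}
If a list passes the upward test, then \eqref{eq:U} has a positive solution. If it passes the downward test, then \eqref{eq:D} has a positive solution.
\end{lemma}

\begin{proof}
System \eqref{eq:D} is system \eqref{eq:U} for the reflected list, so we prove only the first statement. We construct the reciprocals $y_j=1/z_j$.

Cut $\{1,\dots,K\}$ into blocks after each index $j$ with $h_j=1$. Since $h_K=1$, every block $B=\{e+1,\dots,f\}$ has $h_f=1$ and $0<h_j<1$ for $e<j<f$. Also $D_{e+1}(t)=\max\{0,t-C_e\}$. Within this block define
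\[
R_e=1,\qquad R_j=(1-h_j)R_{j-1},\qquad y_j=\frac{h_jR_{j-1}}{\nu_j}>0
\qquad(j\in B).
\]
Since $\nu_jy_j=R_{j-1}-R_j$ and $R_f=0$, we have
\begin{equation}\label{eq:R}
R_k=\sum_{k<i\le f}\nu_iy_i>0\qquad(e\le k<f).
\end{equation}
For $j\in B$ put $E_j=D_j/R_{j-1}$. Unwinding \eqref{eq:rec} gives
\begin{equation}\label{eq:E}
E_j(t)=\max\left\{0,\ \max_{e\le k<j}\frac{t-C_k}{R_k}\right\},
\end{equation}
which is nondecreasing in $j$ and in $t$. By the definition of $h_j$,
\begin{equation}\label{eq:yE}
y_jE_j(\ell_j)=\frac{h_jD_j(\ell_j)}{\nu_j}\le\beta_j,
\qquad\text{with equality if } j<f .
\end{equation}
Consequently $y$ is nonincreasing on $B$: for $e<j<f$,
\[
y_{j+1}\le\frac{\beta_{j+1}}{E_{j+1}(\ell_{j+1})}\le\frac{\beta_j}{E_j(\ell_j)}=y_j .
\]

Fix $j\in B$. Because $y$ is nonincreasing and $\beta_j<1$, the set $\{i\in B:\beta_jy_i\ge y_j\}$ has the form $\{e+1,\dots,k\}$ for some $k$ with $e\le k<j$. By \eqref{eq:R}, \eqref{eq:yE} and \eqref{eq:E}, in that order,
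\begin{align*}
\sum_{i\in B}\nu_i\min\left\{1,\frac{\beta_jy_i}{y_j}\right\}
&=C_k-C_e+\frac{\beta_j}{y_j}R_k\\
&\ge C_k-C_e+E_j(\ell_j)R_k\ \ge\ \ell_j-C_e .
\end{align*}

This inequality survives multiplication of $y$ on $B$ by a positive constant. Choose one constant per block so that $\beta_jy_i\ge y_j$ whenever $i$ lies in an earlier block than $j$. For $j\in B$, the earlier blocks then contribute exactly $C_e$ to the left side of \eqref{eq:U}, and the later blocks contribute a nonnegative amount. Thus \eqref{eq:U} holds.
\end{proof}

\subsection{Constructing the information structure}

Suppose that, on some monotone rescaling of the state, the $i$th posterior is uniform on $[0,z_i]$. The left side of \eqref{eq:U} is then the rank of the $\beta_j$-quantile of the $j$th posterior. So \eqref{eq:U} says that uniform posteriors with a common left endpoint can make choices high enough. Likewise, \eqref{eq:D} says that uniform posteriors with a common right endpoint can make them low enough. We join these two families into one MLR chain and search along it.

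We use the Poincar\'e--Miranda theorem (see \citealp{kulpa}). It states that a continuous map $\psi$ from a box in $\mathbb R^K$ to $\mathbb R^K$ has a zero if, for each $j$, $\psi_j\ge0$ on the face where coordinate $j$ is smallest and $\psi_j\le0$ on the face where it is largest.

\begin{lemma}\label{lm:glue}
If \eqref{eq:U} and \eqref{eq:D} have positive solutions, the list is feasible.
\end{lemma}

\begin{proof}
For $x\in\mathbb R$, let $V_x$ be the uniform distribution on
\[
I_x=\begin{cases}[x,1]&\text{if }x\le0,\\ [0,1+x]&\text{if }x\ge0,\end{cases}
\]
and let $\xi(x,\tau)$ be its $\tau$-quantile, for $0<\tau<1$. Both endpoints of $I_x$ are nondecreasing in $x$. So if $x\le x'$ and $b<b'$, with $b'\in I_x$ and $b\in I_{x'}$, then $b\in I_x$ and $b'\in I_{x'}$. This is the MLR inequality for the densities, and it gives $V_x\preceq V_{x'}$. The function $\xi$ is continuous and strictly increasing in each argument.

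For $\rho\in\mathbb R^K$ let $G_\rho=\sum_i\nu_iV_{\rho_i}$, and define
\[
A_j(\rho)=\ell_j-G_\rho\big(\xi(\rho_j,\beta_j)\big),\qquad
B_j(\rho)=r_j-G_\rho\big(\xi(\rho_j,\alpha_j)\big).
\]
These functions are continuous. Since $\ell_j\le r_j$ and $\alpha_j\le\beta_j$, we have $A_j\le B_j$. Let
\[
\psi_j(\rho)=\max\big\{A_j(\rho),\ \min\{-\rho_j,B_j(\rho)\}\big\},
\]
so that $A_j\le\psi_j\le B_j$.

Rescale the given solutions so that every $z_j$ and $w_j$ exceeds one, and consider the box $\prod_j[1-w_j,\ z_j-1]$. For $\rho$ in this box, $V_{z_i-1}\le V_{\rho_i}\le V_{1-w_i}$ pointwise.

If $\rho_j=z_j-1$, then $\xi(\rho_j,\beta_j)=\beta_jz_j$, and \eqref{eq:U} gives
\[
G_\rho(\beta_jz_j)\ge\sum_i\nu_i\min\{1,\beta_jz_j/z_i\}\ge\ell_j .
\]
Thus $A_j\le0$. As $-\rho_j<0$, we get $\psi_j\le0$.

If $\rho_j=1-w_j$, then $\xi(\rho_j,\alpha_j)=1-(1-\alpha_j)w_j$, and \eqref{eq:D} gives
\[
1-G_\rho\big(\xi(\rho_j,\alpha_j)\big)\ge\sum_i\nu_i\min\{1,(1-\alpha_j)w_j/w_i\}\ge1-r_j .
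\]
Thus $B_j\ge0$. As $-\rho_j>0$, we get $\psi_j\ge0$.

Hence $\psi$ has a zero $\rho$. From the definition of $\psi$, at this point
\begin{equation}\label{eq:comp}
A_j\le0\le B_j,\qquad \rho_j>0\Rightarrow A_j=0,\qquad \rho_j<0\Rightarrow B_j=0 .
\end{equation}
Write $G=G_\rho$. All the intervals $I_{\rho_j}$ contain $[0,1]$, so their union is an interval. On it $G$ is continuous and strictly increasing.

We claim that $\rho_1\le\dots\le\rho_K$. Suppose instead that $i<j$ and $\rho_i>\rho_j$. Then either $\rho_i>0$ or $\rho_j<0$. In the first case, \eqref{eq:comp} and $\beta_i\ge\beta_j$ give
\[
\ell_i=G(\xi(\rho_i,\beta_i))>G(\xi(\rho_j,\beta_j))\ge\ell_j .
\]
In the second case, \eqref{eq:comp} and $\alpha_i\ge\alpha_j$ give
\[
r_j=G(\xi(\rho_j,\alpha_j))<G(\xi(\rho_i,\alpha_i))\le r_i .
\]
Both contradict the definition of a list.

Now draw $J$ with probabilities $\nu_j$, and draw $X$ from $V_{\rho_J}$. Then $X$ has distribution $G$, so $G(X)$ is uniform on $[0,1]$. Let $P_j$ be the distribution of $G(X)$ given $J=j$. The $P_j$ average to the prior. They are MLR-ordered because $\rho$ is nondecreasing and $G$ is strictly increasing. Finally, $P_j\big(G(\xi(\rho_j,\tau))\big)=\tau$ for every $\tau\in(0,1)$. So $A_j\le0$ gives $P_j(\ell_j)\le\beta_j$, and $B_j\ge0$ gives $P_j(r_j)\ge\alpha_j$.
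\end{proof}

\subsection{Constructing the utility function}

\begin{lemma}\label{lm:util}
If the list of a dataset is feasible, the dataset has a rationalization with $K$ signal realizations and a utility function with increasing differences.
\end{lemma}

\begin{proof}
Take beliefs as in \eqref{eq:feas}, and let signal $j$ have probability $\nu_j$ and posterior $P_j$. For each $a<M$, set
\[
\tau_a=\max\Big(\{\tl_a\}\cup\{P_j(t_a):a_j>a\}\Big).
\]
If $a_j>a$, then $P_j(t_a)\le P_j(\ell_j)\le\beta_j\le\tu_a$. Hence $\tau_a\in[\tl_a,\tu_a]$. If $a_i\le a$, then $P_i(t_a)\ge P_i(r_i)\ge\alpha_i\ge\tl_a$, and also $P_i(t_a)\ge P_j(t_a)$ whenever $a_j>a$. Hence $P_i(t_a)\ge\tau_a$.

Define $u(1,\theta)=0$ and $\Delta_a(\theta)=\tau_a-\mathbf 1\{\theta\le k_a\}$. Each increment is nondecreasing in $\theta$, so $u$ has increasing differences and satisfies the SCP. The ratio in \eqref{eq:class} equals $\tau_a$, so $u\in\mathcal U$. Under $P_j$, the expected increment $\tau_a-P_j(t_a)$ is nonnegative for $a<a_j$ and nonpositive for $a\ge a_j$. Thus $a_j$ is optimal after signal $j$.
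\end{proof}

Lemmas \ref{lm:opt} and \ref{lm:nec} give $(1)\Rightarrow(2)$, Lemma \ref{lm:weights} gives $(2)\Rightarrow(3)$, and Lemmas \ref{lm:glue} and \ref{lm:util} give $(3)\Rightarrow(1)$. This proves Theorem \ref{thm:main}.

Note that Lemmas \ref{lm:nec}--\ref{lm:glue} apply to every list, whether or not it comes from a dataset. For any list, feasibility is therefore equivalent to passing both tests, and to solvability of \eqref{eq:U} and \eqref{eq:D}.

\section{Revealed Overconfidence}

Now let the state be the rank itself, uniform on $[0,1]$, and fix $\tau\in(0,1)$. A number $m$ is a $\tau$-quantile of $F$ if $F(m-)\le\tau\le F(m)$.

\begin{definition}
A distribution $H$ on $[0,1]$ is \emph{$\tau$-attainable} if, for some MLR-ordered information structure, there is a random variable with distribution $H$ that is almost surely a $\tau$-quantile of $F_S$.
\end{definition}

Without MLR, the distributions that can arise are exactly those with
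\[
\max\left\{0,\frac{t-\tau}{1-\tau}\right\}\le H(t)\le\min\left\{1,\frac t\tau\right\}
\qquad\text{for all } t\in[0,1]
\]
(\citealp{yang,kolotilin}). Their means fill the interval $[\tau/2,(1+\tau)/2]$.

To state the counterpart under MLR, partition $[0,1]$ into the bins $[0,\frac1n],(\frac1n,\frac2n],\dots,(\frac{n-1}n,1]$. The \emph{$n$th histogram list} of $H$ has one entry for each bin of positive probability. In that entry $\nu_j$ is the probability of the bin, $\ell_j$ and $r_j$ are its endpoints, and $\alpha_j=\beta_j=\tau$.

\begin{theorem}\label{thm:quantile}
Let the prior be uniform on $[0,1]$.
\begin{enumerate}
\item A distribution with finite support $m_1<\dots<m_K$ and probabilities $\nu_1,\dots,\nu_K$ is $\tau$-attainable if and only if the list $(\nu_j,m_j,m_j,\tau,\tau)_j$ passes both tests.
\item An arbitrary distribution is $\tau$-attainable if and only if all its histogram lists pass both tests.
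\item Any distribution that lies between two $\tau$-attainable distributions in first order stochastic dominance is $\tau$-attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

The characterization lets us optimize over all MLR-ordered information structures. A natural summary of a self-ranking survey is the average report. Under full information this average is $1/2$.

\begin{theorem}\label{thm:bound}
Let the prior be uniform on $[0,1]$.
\begin{enumerate}
\item Under every MLR-ordered information structure, the expected posterior median lies in $[3/7,\,4/7]$. Each endpoint is attained with three signal realizations.
\item Some MLR-ordered information structure has an expected posterior $\tau$-quantile above $1/2$ if and only if $\tau>1/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a problem on the integers.} Define
\[
\varphi(x)=\tfrac12\min\{1,\tau^{1-x}\}+\tfrac12\min\{1,\tau^{1+x}\},
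\qquad
\Phi=\sup_p\sum_{i,j}p_ip_j\,\varphi(j-i),
\]
where $p$ ranges over finitely supported distributions on $\mathbb Z$. We show that $\Phi$ is the supremum of the means of the $\tau$-attainable distributions.

Take probabilities $\nu_j$ and positive numbers $z_j$, and write $z_j=\tau^{-x_j}$. We round the $x_j$ by the standard device of a common random shift. Let $U$ be uniform on $[0,1)$ and let $n_j=\lfloor x_j+U\rfloor$. Then $n_j-n_i$ has mean $x_j-x_i$, and it equals either the floor or the ceiling of that number. The function $\varphi$ is convex between any two consecutive integers. Symmetrizing and applying Jensen's inequality,
\begin{equation}\label{eq:round}
\sum_{i,j}\nu_i\nu_j\min\left\{1,\frac{\tau z_j}{z_i}\right\}
=\sum_{i,j}\nu_i\nu_j\,\varphi(x_j-x_i)
\le\mathbb E\sum_{i,j}\nu_i\nu_j\,\varphi(n_j-n_i)\le\Phi .
\end{equation}
If $H$ is attainable, its $n$th histogram list satisfies \eqref{eq:U}, by Theorem \ref{thm:quantile} and Lemma \ref{lm:weights}. So $\sum_j\nu_j\ell_j\le\Phi$, and the mean of $H$ is at most $\Phi+1/n$ for every $n$.

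Conversely, given $p$, draw a signal $J$ from $p$ and draw $X$ uniformly from $[0,\tau^{-J}]$. Let $G$ be the distribution of $X$, and let the rank be $G(X)$. As in Lemma \ref{lm:glue}, this structure is MLR-ordered. The posterior $\tau$-quantile after signal $j$ is
\[
G(\tau^{1-j})=\sum_ip_i\min\{1,\tau^{1-j+i}\},
\]
and its expectation is $\sum_{i,j}p_ip_j\varphi(j-i)$. This proves the claim.

On the integers, $\varphi(0)=\tau$ and $\varphi(d)=\frac12(1+\tau^{1+|d|})$ for $d\ne0$. Hence
\begin{equation}\label{eq:quad}
\sum_{i,j}p_ip_j\,\varphi(j-i)=\frac12+\Big(\tau-\frac12\Big)\sum_ip_i^2+\frac\tau2\sum_{i\ne j}p_ip_j\,\tau^{|i-j|}.
\end{equation}

\emph{Step 2: the median.} Let $\tau=1/2$. By \eqref{eq:quad}, the bound $\Phi\le4/7$ is equivalent to
\begin{equation}\label{eq:27}
\sum_{i\ne j}p_ip_j\,2^{-|i-j|}\le\frac27\qquad\text{for all } p.
\end{equation}
Let $\lambda=(1+\sqrt{-7})/2$, so that $\lambda+\bar\lambda=1$, $\lambda\bar\lambda=2$ and $|\lambda-\bar\lambda|^2=7$. The numbers
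\[
L_d=\frac{\lambda^d-\bar\lambda^d}{\lambda-\bar\lambda}
\]
satisfy $L_0=0$, $L_1=1$ and $L_{d+1}=L_d-2L_{d-1}$.\footnote{This is the Lucas sequence familiar from the Ramanujan--Nagell equation. Only its parity is needed here.} So $L_d$ is an odd integer for every $d\ge1$. The number $\zeta=\lambda/\bar\lambda$ has modulus one, and for $d=|i-j|\ge1$,
\[
|\zeta^i-\zeta^j|^2=\frac{|\lambda^d-\bar\lambda^d|^2}{2^d}=\frac{7L_d^2}{2^d}\ge\frac7{2^d}.
\]
Therefore
\[
7\sum_{i\ne j}p_ip_j\,2^{-|i-j|}\le\sum_{i,j}p_ip_j\,|\zeta^i-\zeta^j|^2
=2-2\Big|\sum_jp_j\zeta^j\Big|^2\le2,
\]
which is \eqref{eq:27}. This gives the upper bound. For the lower bound, \eqref{eq:D} and \eqref{eq:round} give $\sum_j\nu_j(1-r_j)\le4/7$ for every histogram list of an attainable $H$. So the mean of $H$ is at least $3/7$.

The upper bound is attained by the following signal probabilities, which are MLR-ordered.
\begin{center}
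\begin{tabular}{c|ccc}
rank & low & middle & high\\ \hline
$[0,4/7]$ & $1/2$ & $3/8$ & $1/8$\\
$(4/7,6/7]$ & $0$ & $3/4$ & $1/4$\\
$(6/7,1]$ & $0$ & $0$ & $1$
\end{tabular}
\end{center}
The three signals have probabilities $\frac27,\frac37,\frac27$ and unique posterior medians $\frac27,\frac47,\frac67$. The expected median is $(4+12+12)/49=4/7$. Reflecting this structure attains $3/7$.

\emph{Step 3: other quantiles.} Using $p_ip_j\le(p_i^2+p_j^2)/2$, the right side of \eqref{eq:quad} is at most
\[
\frac12+\left(\tau-\frac12+\frac{\tau^2}{1-\tau}\right)\sum_ip_i^2
=\frac12+\frac{3\tau-1}{2(1-\tau)}\sum_ip_i^2 .
\]
So $\Phi\le1/2$ when $\tau\le1/3$. If $p$ is uniform on $n$ consecutive integers, \eqref{eq:quad} equals
\[
\frac12+\frac{3\tau-1}{2(1-\tau)\,n}+O(n^{-2}).
\]
When $\tau>1/3$, this exceeds $1/2$ for large $n$.
\end{proof}

The bound in part 1 is linear in the distribution of reports. It therefore also holds when different people have different MLR-ordered information structures, provided that each knows her own structure and the structures are assigned independently of rank. A population average above $4/7$ refutes the joint hypothesis of Bayesian updating, median reporting and MLR information. An average between $4/7$ and $3/4$ does not by itself refute Bayesian updating.

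Part 2 can be read as a result on persuasion. A sender who wants to raise the expected $\tau$-quantile of the rank always does strictly better than full disclosure when signals are unrestricted. If she must use an MLR signal, full disclosure is optimal exactly when $\tau\le1/3$.

\section{Discussion}

\paragraph{Identifying preferences} \cite{bhatt} suggests that his shape restrictions might sharpen identification bounds. Theorem \ref{thm:main} gives sharp bounds from frequencies alone. Suppose the DM acts on a $\tau$-quantile, with $\tau$ unknown. System \eqref{eq:U} becomes easier to satisfy as $\tau$ rises, and \eqref{eq:D} becomes easier as $\tau$ falls. The identified set is therefore an interval, possibly empty, with one end determined by each test. In the example with $x=1/6$, the downward test is passed for every $\tau$. The upward test reads $\max\{\frac7{12}(1-\tau),\frac14\}\le\tau/2$. The identified set is $[7/13,1)$, so MLR rules out symmetric loss although Bayesian optimality does not.

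\paragraph{Quantiles and means} The restrictions found here contrast with the case of a DM who reports her posterior mean. Suppose that a distribution of finitely many such reports is generated by a strictly positive joint distribution of reports and states. Among the joint distributions with the same marginals and conditional means, take the one of maximal entropy. It is strictly positive, and the Lagrange conditions give it the form $f(a)g(\theta)e^{c(a)\theta}$, which is familiar from martingale Schr\"odinger bridges (\citealp{nutz}). The conditional mean is strictly increasing in $c(a)$ and equals $a$. So $c$ is increasing, and the structure is MLR-ordered. For such data the MLR assumption adds no restriction.

\paragraph{Scope of the test} Theorem \ref{thm:main} is exact for the class $\mathcal U$. It is also exact for a single known member of that class when $\tl_a=\tu_a$ for all $a$. In that case \eqref{eq:class} determines each increment up to a positive factor, and the proof of Lemma \ref{lm:util} uses only the signs of the expected increments. If the analyst knows a utility function whose gains or losses vary across states, the two tests remain necessary for any class $\mathcal U$ that contains it, but they need not be sufficient. We leave open the exact characterization for such utility functions.

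\section*{Appendix. Proof of Theorem \ref{thm:quantile}}

We begin with an observation. Let $m$ be a $\tau$-quantile of $F_S$ under an MLR-ordered structure, and fix a list with $\alpha_j=\beta_j=\tau$. Suppose that a random index $J$, with probabilities $\nu_j$, satisfies $\ell_J\le m\le r_J$. Since the prior has no atoms, $F_S$ almost surely has no atom at any of the finitely many points $\ell_j$. Hence
\[
F_S(\ell_J)\le F_S(m-)\le\tau\le F_S(m)\le F_S(r_J).
\]
By Lemmas \ref{lm:sort} and \ref{lm:nec}, the list passes both tests. This proves necessity in parts 1 and 2.

\emph{Sufficiency in part 1.} By Lemmas \ref{lm:weights} and \ref{lm:glue}, the list is feasible. Condition \eqref{eq:feas} then says that $P_j(m_j)=\tau$, as required.

\emph{Sufficiency in part 2.} The $n$th histogram list is feasible, with continuous beliefs $P^n_j$. Choose $m^n_j\in[\ell_j,r_j]$ such that $P^n_j(m^n_j)=\tau$. Let $\Pi_n$ put probability $\nu_j$ on the pair $(m^n_j,P^n_j)$. With the weak topology on beliefs, $[0,1]\times\Delta([0,1])$ is a compact metric space. So a subsequence of $\Pi_n$ converges weakly to some $\Pi$. The first marginal of $\Pi$ is $H$, because the bins have length $1/n$. Its second marginal averages to the uniform prior.

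Along this subsequence, every point in the support of $\Pi$ is a limit of points in the supports of the $\Pi_n$. Two properties pass to such limits.

First, suppose that $m^n$ is a $\tau$-quantile of $P^n$ and that $(m^n,P^n)\to(m,P)$. Then $P(t)\le\tau$ at every continuity point $t<m$ of $P$, and $P(t)\ge\tau$ at every continuity point $t>m$. So $m$ is a $\tau$-quantile of $P$.

Second, the relation $\preceq$ is closed. Inequality \eqref{eq:mlr} passes to the limit when $a,b,c,d$ are continuity points of both limiting distributions, and it extends to all points by right continuity.

It follows that the beliefs appearing in the support of $\Pi$ form a compact set in which any two members are comparable under $\preceq$. Since $\preceq$ implies stochastic dominance, the mean is a continuous and strictly increasing function on this set. Labelling each belief by its mean gives a real signal and an MLR-ordered information structure. Under $\Pi$, the first coordinate is a $\tau$-quantile of the posterior and has distribution $H$.

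\emph{Part 3.} Suppose that $H$ is dominated by an attainable distribution, generated by the posterior quantile $m'$. On an enlarged probability space there is a random variable $m\le m'$ with distribution $H$. Fix a histogram list of $H$, and let $J$ be the index of the bin containing $m$. Then $\ell_J\le m'\le1$. By the opening observation, the list obtained by replacing every $r_j$ with $1$ passes both tests. The upward test does not involve the $r_j$, so the original list passes it as well.

Similarly, if $H$ dominates an attainable distribution, replacing every $\ell_j$ with $0$ shows that the list passes the downward test. Part 2 now applies. \qed

\end{document}
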